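# Sharp Learning Curves for Maximum-Margin Networks in the Teacher-Student Setting

Claude

*Autonomous unpublished manuscript*

**Abstract.** Neural network classifiers are usually far wider than the data require, and their accuracy is commonly credited to margin maximization. We determine how fast such a student learns a fixed teacher from $n$ noiseless labels in dimension $d$. For uniform inputs and $d\ge6$ the results are as follows. Let the teacher be any nondegenerate ReLU network with one hidden layer, for instance a half-space. Every one-hidden-layer student whose margin is within a constant factor of the maximum has risk between $n^{-1/3-2/(3d)}$ and $n^{-1/3-2/(3d+9)}$, up to logarithms. The first rate is attained after a vanishing strictly convex perturbation of the margin problem. Margin maximization thus avoids the curse of dimensionality, but never recovers the rate $1/n$ of a narrow student. For the neural tangent kernel we find the exact order of the risk. It is $n^{-d/(3d-2)}$ for smooth boundaries, as predicted in statistical physics, and $n^{-2/d}$ for every ReLU teacher whose boundary has a corner.

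## 1 Introduction

The networks that classify images have many more parameters than training examples, and they are trained until every label is fitted. The leading explanation of their accuracy is implicit bias: training with the logistic loss favors the interpolating network with the largest margin (Soudry et al., 2018; Wei et al., 2019; Lyu and Li, 2020; Chizat and Bach, 2020). This paper measures how much statistical efficiency that bias provides.

The teacher-student setting gives a benchmark. Hu, Shang and Cheng (2020) show that, for separable data generated by a small ReLU teacher, a student of comparable size converges at the rate $\tilde O(1/n)$. Their bound deteriorates as the student grows. They propose to study whether the implicit bias of training can regularize larger students.

We answer this question for maximum-margin students of unlimited width. The table shows the rates for a one-hidden-layer teacher, uniform inputs and $d\ge6$.

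| Student | Half-space | Boundary with a corner |
|---|---|---|
| Same size as the teacher (known) | $n^{-1}$ | $n^{-1}$ |
| Wide, both layers trained | $n^{-(d+2)/(3d)}$ | $n^{-(d+2)/(3d)}$ |
| Wide, output layer trained | $n^{-(d+2)/(3d)}$ | $n^{-2/d}$ |
| Neural tangent kernel | $n^{-d/(3d-2)}$ | $n^{-2/d}$ |

The last two rows are exact up to constants, and the first two omit logarithms. In the second row, the lower bound holds for every approximate maximizer of the margin. The matching upper bound holds for an explicit network with $1-o(1)$ times the maximum margin. For the exact maximizer we determine the exponent to within $2/(d(d+3))$.

These rates hold for each fixed teacher, and not only in the worst case. The reason is that the student gains margin by bending its boundary around the nearest sample points, even when a hyperplane separates the data. The margin grows from about $1/n$ to about $n^{-1/3}$, and the bends misclassify a region of that thickness. The proofs have two main ingredients. A symmetrization over pairs of nearby points shows that the bends cannot be narrow spikes. A deterministic rank argument counts the leave-one-out errors.

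**Existing Works.** Paccolat, Spigler and Wyart (2021) predicted, by scaling arguments and simulations, the exponent $(d-1+\xi)/(3d-3+\xi)$ for support vector machines whose kernel has a cusp of order $\xi\in(0,2)$. Theorem 4.1 proves this law on a bounded domain, for the machine without intercept. Paccolat et al. (2021) predicted the larger exponent $(2d-1)/(3d-2)$ for feature learning with the hinge loss on parallel interfaces. In our setting, Theorem 3.1 excludes that exponent once the margin is nearly maximal.

The generalization bound of Chizat and Bach (2020) needs a positive distance between the classes, which fails here. Safran, Vardi and Lee (2022) show that in dimension one the implicit bias keeps the number of linear pieces proportional to the teacher's width. Ardeshir, Hsu and Sanford (2023) show that minimum-norm networks are statistically suboptimal for parities in growing dimension. Rakhlin and Zhai (2019) and Buchholz (2022) prove that kernel interpolation of noisy responses is inconsistent, and we borrow their interpolant made of disjoint bumps. Steinwart and Scovel (2007) and Petersen and Voigtlaender (2021) give rates for tuned estimators. We know of no earlier proof of matching learning curves for these maximum-margin classifiers when the classes touch.

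**Notations.** Write $k=d-1$ and $\mathcal X=[0,1]^d$. The symbols $c,C,\lesssim,\asymp$ involve constants that may depend on $d$, the teacher, the input law and the kernel, but not on $n$. The sample size is always large enough. We write $|A|$ for Lebesgue measure or cardinality, and $\mathcal N(A,u)$ for the number of balls of radius $u$ needed to cover $A$.

## 2 Preliminary

### 2.1 Neural Network Setup

For $w$ in the unit sphere $\mathbb S^d$, let $\sigma_w(x)=\max\{w\cdot(x,1),0\}$. The *variation norm* of a function on $\mathcal X$ is
$$\|f\|_{\mathcal V}=\inf\Big\{\|\nu\|_{TV}: f=\int\sigma_w\,d\nu(w)\Big\}.$$
This is the penalty induced by weight decay on both layers of a network of unlimited width. It bounds the Lipschitz constant, and $\|f\|_\infty\le\sqrt{d+1}\,\|f\|_{\mathcal V}$. We extend $f$ to $\mathbb R^d$ by a representing measure.

A *kernel student of order $\xi>0$* uses a reproducing kernel Hilbert space whose norm is equivalent to the Sobolev norm of $H^s(\mathcal X)$, where $s=(d+\xi)/2$. We fix a bounded linear extension to $H^s(\mathbb R^d)$. The Laplace kernel and the ReLU neural tangent kernel of any depth, on inputs $(x,1)$, have order 1. Training only the output layer gives order 3. This follows from the spectra of these kernels on $\mathbb S^d$ (Bach, 2017; Bietti and Bach, 2021; Chen and Xu, 2021). Parity restrictions are immaterial because the inputs lie in an open hemisphere.

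Besides the Sobolev embedding, trace and interpolation theorems, we use three known facts.

- **(F1)** $\|f\|_{\mathcal V}\lesssim\|f\|_{H^{(d+3)/2}}$ (Bach, 2017; Mao, Siegel and Xu, 2024).
- **(F2)** On a bounded subset of $\mathbb R^j$, a function of variation norm at most 1 is uniformly within $u<1$ of a network with $O(u^{-2j/(j+3)})$ neurons and total weight $O(1)$ (Matoušek, 1996; Siegel, 2023).
- **(F3)** Let $\mathcal P$ be the polynomials of degree at most $s$. For a ball or cube $Q\subset\mathbb R^j$ of size $u$, let $f_Q$ be $f|_Q$ with its argument rescaled to unit size. For disjoint such $Q$,
$$\sum_Q\operatorname{dist}_{H^s}(f_Q,\mathcal P)^2\lesssim u^{2s-j}\|f\|_{H^s}^2 .$$
This is the Bramble–Hilbert lemma (Dupont and Scott, 1980).

### 2.2 Binary Classification

The inputs $x_1,\dots,x_n$ are i.i.d. from a law $\mu$ on $\mathcal X$. A teacher $f^*$ assigns the labels $y(x)=\operatorname{sign}f^*(x)$, and $y_i=y(x_i)$. The Bayes risk is zero, so the excess risk is $\mathcal E(f)=\mu\{yf\le0\}$.

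Given the student's norm, the margin of $f$ is $\operatorname{mar}(f)=\min_iy_if(x_i)/\|f\|$. Call $f$ *feasible* if $y_if(x_i)\ge1$ for all $i$. A maximum-margin student $\hat f$ is a feasible function of least norm $\hat B$, and its margin is $\hat\gamma=1/\hat B$. For the variation norm, width $n+1$ suffices to attain $\hat\gamma$. The margin of the global minimizer of the logistic loss then tends to $\hat\gamma$ as the weight decay vanishes (Wei et al., 2019).

## 3 Teacher-Student Framework for Margin Maximization

We assume (A1) and one of (A2), (A2′).

- **(A1)** The teacher takes both signs on $\mathcal X$ and its zero set has measure zero. For some $\alpha\ge1$, the density of $\mu$ is $\asymp|f^*|^{\alpha-1}$.
- **(A2)** The teacher is a finite ReLU network.
- **(A2′)** The teacher is in $C^\infty(\mathbb R^d)$, and its gradient does not vanish at its zeros in $\mathcal X$.

Uniform inputs have $\alpha=1$. In the separable model of Hu, Shang and Cheng (2020), $f^*$ is the difference of two class densities with disjoint supports, so $\alpha=2$.

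Put $\xi=3$ for the variation norm, and define
$$h=n^{-\frac{2}{\alpha(k+\xi)+2k}},\qquad \gamma=h^{(k+\xi)/2},\qquad \beta=\frac{\alpha(k+\xi)}{\alpha(k+\xi)+2k}.$$
These will be the width of the bends, their height, and the learning exponent. They satisfy
$$n\gamma^\alpha=h^{-k},\qquad \gamma^\alpha=n^{-\beta},\qquad \gamma\ge1/n. \tag{1}$$

### 3.1 Training Both Layers

**Theorem 3.1.** *Let $d\ge5$. Assume (A1) and (A2) with one hidden layer, and use the variation norm. For $\varepsilon,\vartheta\in(0,1]$ there are $c,C>0$ such that, with probability at least $1-\varepsilon$,*
$$c\gamma\le\hat\gamma\le C\gamma(\log n)^{(d+1)/2},$$
*and every $f$ with $\operatorname{mar}(f)\ge\vartheta\min(\hat\gamma,\gamma)$ satisfies*
$$c\,n^{-\beta}(\log n)^{-(d-1)/2}\le\mathcal E(f)\le C\,n^{-\beta+\frac{2}{d(d+3)}}\log n .$$

Here $\beta=(d+2)/(3d)$ for $\alpha=1$, and $\beta=(d+2)/(2d+1)$ for $\alpha=2$. The theorem applies to every algorithm and every width that achieve a constant fraction of the maximum margin.

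The variation norm is not strictly convex. A slight perturbation removes this degeneracy and closes the gap between the two exponents. Let $\pi$ be the uniform law on $\mathbb S^d$. Let $\hat f_\kappa=\int a(w)\sigma_w\,d\pi(w)$ be the feasible network that minimizes $\|a\|_{L_{1+\kappa}(\pi)}$.

**Theorem 3.2.** *In the setting of Theorem 3.1, let $h^{(d-3)/2}\le\kappa\le1/\log n$. With probability $1-O(n^{-2})$, the variation-norm margin of $\hat f_\kappa$ is at least $\hat\gamma/(1+C\kappa\log n)$. Moreover,*
$$n^{-\beta}(\log n)^{-(d-1)/2}\lesssim\mathbb E\,\mathcal E(\hat f_\kappa)\lesssim n^{-\beta}\log n .$$

The relative loss of margin can therefore be polynomially small. The other exponent in Theorem 3.1 is also attained, as we show in the Appendix.

**Proposition 3.3.** *In the setting of Theorem 3.1, let $\alpha=1$. For each $\varepsilon>0$ there is $c>0$ such that, with probability at least $1-\varepsilon$, some $f$ has $\operatorname{mar}(f)\ge c\gamma$ and $\mathcal E(f)\ge c\,n^{-\beta+2/(d(d+3))}$.*

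**Remark 3.4 (No Adaptation).** For $\alpha=1$, $n^{-\beta}$ is the classical noiseless minimax rate for boundaries of smoothness $(k+\xi)/2$ (Korostelev and Tsybakov, 1993). The student pays this nonparametric price even when the boundary is a hyperplane.

### 3.2 Proof of Theorem 3.1

To avoid repetition, we treat two cases together.

- *Case V* is the setting of Theorem 3.1. Put $\ell_n=\sqrt{\log n}$ and $\theta=1$.
- *Case K* is a kernel student with $d\ge3$ and $0<\xi<k$, under (A1) and (A2′). Put $\ell_n=1$, and fix $\theta$ with $\xi/(k+\xi)<\theta<\min(1,\xi/2)$.

In both cases $\xi<k$, the teacher has finite norm, and the student's unit ball is bounded in the Hölder space $C^\theta$.

We first record the geometry. Under (A2), at any depth, a finite family $\mathcal H$ of hyperplanes cuts $\mathcal X$ into open cells on which $f^*$ is affine and has no zeros. The set $\{|f^*|\le t\}$ lies within distance $Ct$ of these hyperplanes. Under (A2′) it lies within distance $Ct$ of a compact piece of a smooth hypersurface. Hence
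$$\mu\big(\{|f^*|\le t\}\cap B(x,u)\big)\lesssim t^\alpha u^k,\qquad \mathcal N(\{|f^*|\le t\},u)\lesssim u^{-k}\ \text{ if } t\le u\lesssim1. \tag{2}$$

There is also a regular patch of boundary. After a rigid motion, there are a cube $Z\subset\mathbb R^k$ and a smooth function $\varphi$ such that the points $x(z,\tau)=(z,\varphi(z)+\tau)$ lie inside $\mathcal X$ and
$$f^*(x(z,\tau))/\tau\asymp1\qquad(z\in Z,\ 0<|\tau|\le\tau_0). \tag{3}$$
Under (A2′) this is the implicit function theorem. Under (A2), take two adjacent cells with opposite labels and $\varphi=0$. The *trace* of a student is $g_f(z)=f(x(z,0))$.

Fix a smooth $\psi:\mathbb R^d\to[0,1]$, supported in the open unit ball and equal to 1 on the ball of radius $1/2$. For disjoint balls $B(x_i,r_i)$ with $r_i\le1$,
$$\Big\|\sum_ic_i\psi\Big(\frac{\cdot-x_i}{r_i}\Big)\Big\|_{H^s}^2\lesssim\sum_ic_i^2r_i^{d-2s}. \tag{4}$$
For integer $s$ this follows from disjointness. For other $s$, interpolate the linear map from weighted $\ell_2$ to $H^s$.

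**Lemma 3.5.** *In both cases, $\mathbb E\hat B^2\lesssim\gamma^{-2}$.*

*Proof.* Call $x_i$ critical if $|f^*(x_i)|\le2\gamma$. For such a point, let $r_i$ be the minimum of $h$ and half the distance to the nearest other critical point. The function
$$F=\frac{f^*}{\gamma}+\sum_{i\text{ critical}}y_i\psi\Big(\frac{\cdot-x_i}{r_i}\Big) \tag{5}$$
is feasible, because the sum equals $y_i$ at each critical point and is bounded by 1 everywhere.

By (1) and (2), the expected number of critical points is $O(h^{-k})$, and $\mathbb P(r_i<u\mid x_i)\lesssim(u/h)^k$ for $u\le h$. Since $\xi<k$, we get $\mathbb E[r_i^{-\xi}\mid x_i]\lesssim h^{-\xi}$. By (4), with (F1) in Case V,
$$\mathbb E\|F\|^2\lesssim\gamma^{-2}+h^{-k-\xi}=2\gamma^{-2}.\qquad\square$$

The next lemma says that a trace cannot reach height $\gamma$ at $h^{-k}$ random points by narrow spikes.

**Lemma 3.6.** *Fix $c_0,\varepsilon>0$ and put $\gamma_0=c_0\gamma$. Let $z_1,\dots,z_M$ be i.i.d. uniform on $Z$, with $M\asymp h^{-k}$. In both cases there is $c>0$ such that the following holds with probability at least $1-\varepsilon$. If $\|f\|\le1$ and $g_f(z_j)\ge\gamma_0/2$ for at least $0.95M$ indices, then*
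$$|\{g_f>\gamma_0/4\}|\ge c\,\ell_n^{-k}.$$

*Proof.* Fix $\eta\in(0,1)$ with $(e/\eta)^\eta\le e^{1/100}$. Partition $Z$ into large cubes of side $H\asymp h$, so that the piecewise polynomials of degree at most $s$ form a space of dimension at most $\eta M$. Let $\Pi$ be the $L_2$ projection onto that space. Divide each large cube into small cubes of side $\omega H$. Here $1/\omega=\lceil\ell_n/c_1\rceil$, and $c_1$ is a small constant to be chosen.

Draw $z_j'$ uniformly from the small cube containing $z_j$, independently over $j$. Put $v_j(g)=g(z_j)-g(z_j')$.

*Step 1: a spiky trace separates the pairs.* Let $\mathcal A$ be the event that some $f$ satisfies the hypothesis while $U=\{g_f>\gamma_0/4\}$ has measure at most $10^{-4}M(\omega H)^k$. This quantity is of order $\ell_n^{-k}$, so it suffices to show $\mathbb P(\mathcal A)\le\varepsilon$. Let $\mathcal B$ be the event that some $f$ in the unit ball has $v_j(g_f)\ge\gamma_0/4$ for at least $0.9M$ indices.

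The expected number of $z_j$ that share their small cube is $O(M\omega^k)$. For small $c_1$, this number is at most $M/100$ except with probability $\varepsilon/3$. Fix a sample in $\mathcal A$ with this property, and a witness $f$.

At most $M/100$ small cubes have more than one percent of their volume in $U$. These cubes contain at most $M/50$ of the $z_j$. The conditional expectation of $|\{j:z_j'\in U\}|$ is therefore at most $0.03M$. With conditional probability at least $2/5$ this count is at most $0.05M$, and then $\mathcal B$ occurs. Thus
$$\mathbb P(\mathcal A)\le\varepsilon/3+\tfrac52\,\mathbb P(\mathcal B). \tag{6}$$

*Step 2: the differences are nearly low dimensional.* Let $W$ be the Gaussian width, given the pairs, of
$$T=\{v(g_f-\Pi g_f):\|f\|\le1\}\subset\mathbb R^M.$$
We claim that
$$\mathbb EW\lesssim\omega^\theta\ell_n\sqrt M\,H^{\xi/2}\lesssim c_1^\theta M\gamma_0, \tag{7}$$
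with constants independent of $c_1$. The second inequality holds because $\sqrt M\gamma\asymp h^{\xi/2}$.

In Case K, the traces are bounded in $H^{(k+\xi)/2}(Z)$. By (F3) and the embedding in $C^\theta$ on each large cube, each functional $f\mapsto v_j(g_f-\Pi g_f)$ has norm $O(\omega^\theta H^{\xi/2})$. In a Hilbert space, $W^2$ is at most the sum of these squared norms. This gives (7).

In Case V, linearity reduces the supremum in $W$ to the neurons $\pm\sigma_w$. For a neuron, $g-\Pi g$ vanishes on each large cube that its kink does not cut. On the other cubes it is $O(1)$-Lipschitz. The cut cubes lie in a slab of width $O(H)$. Slabs form a VC class, so the expected maximum number of $z_j$ in such a slab is $O(MH+\sqrt M)=O(MH)$. Hence
$$\mathbb E\sup_w\|v(g_{\sigma_w}-\Pi g_{\sigma_w})\|_2^2\lesssim(\omega H)^2MH .$$
Apply the Gaussian maximal inequality on an $n^{-2}$-net of $\mathbb S^d$. The discretization error $O(Mn^{-2})$ is negligible, and (7) follows.

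*Step 3: counting sign patterns.* The pairs are independent and each is exchangeable. So $\mathbb P(\mathcal B)$ is unchanged if each $v_j$ is multiplied by an independent random sign $e_j$.

By (7), Markov's inequality and Sudakov's inequality, for small $c_1$ the set $T$ has a Euclidean $\gamma_0\sqrt M/20$-net of size at most $e^{M/100}$, except with probability $\varepsilon/5$. Replacing a vector of $T$ by its net point changes at most $0.04M$ coordinates by $\gamma_0/4$ or more. If the signed event occurs, $(e_j)$ therefore agrees in at least $0.86M$ places with the signs of $v(\Pi g_f)+t$, for some net point $t$.

The vectors $v(\Pi g_f)$ lie in a space of dimension at most $\eta M$. By Sauer's lemma, each $t$ yields at most $(e/\eta)^{\eta M}\le e^{M/100}$ sign patterns. By Hoeffding's inequality, a fixed pattern has the required agreement with probability at most $e^{-M/4}$. Thus $\mathbb P(\mathcal B)\le\varepsilon/5+e^{M/50-M/4}$, and (6) completes the proof. $\square$

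**Lemma 3.7.** *Fix $c_0,\varepsilon>0$. In both cases there are $c,C>0$ such that, with probability at least $1-\varepsilon$, every $f$ with $\operatorname{mar}(f)\ge c_0\gamma$ satisfies*
$$\mu\{yf<0,\ |f^*|\le C\gamma\}\ge c\,\ell_n^{-k}n^{-\beta}.$$

*Proof.* Normalize $\|f\|=1$ and put $\gamma_0=c_0\gamma$. For $|\tau|\le\tau_0$,
$$\int_Z|f(x(z,\tau))-g_f(z)|\,dz\le C|\tau| . \tag{8}$$
In Case V this is the Lipschitz bound. In Case K it is the trace theorem for $\nabla f\in H^{s-1}$, since $s-1>1/2$.

Let $\delta=c_2\gamma_0$ with $c_2$ small. By (A1) and (3), $\mu$ is a mixture that gives weight $c\delta^\alpha$ to the uniform law on $\{x(z,\tau):z\in Z,\ \delta/2\le\tau\le\delta\}$. With probability tending to one, at least $M=\lfloor cn\delta^\alpha/2\rfloor\asymp h^{-k}$ sample points come from this component. Write the first $M$ of them as $x(z_j,\tau_j)$. Their labels are positive, so $f\ge\gamma_0$ at each.

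With $C$ independent of $c_2$, we have
$$\mathbb E\sup_{\|f\|\le1}\frac1M\sum_j|f(x(z_j,\tau_j))-g_f(z_j)|\le C\delta+o(\delta).$$
This is immediate in Case V. In Case K, each functional inside the absolute value has norm $O(\delta^\theta)$. Symmetrization, contraction and (8) give the bound $C\delta+C\delta^\theta/\sqrt M$. The last term is $o(\delta)$ because $M^{-1/2}\asymp\gamma^{k/(k+\xi)}$ and $\theta>\xi/(k+\xi)$.

Choose $c_2$ so that the supremum is at most $\gamma_0/40$ except with probability $\varepsilon/3$. Then $g_f(z_j)\ge\gamma_0/2$ for at least $0.95M$ indices. By Lemma 3.6 with $\varepsilon/3$, the set $U=\{g_f>\gamma_0/4\}$ has measure at least $c\,\ell_n^{-k}$.

In Case V, $f(x(z,\tau))>0$ for all $z\in U$ and $-\gamma_0/4\le\tau<0$. In Case K, $|U|$ is bounded below, so (8) gives the same conclusion on half of $U$ for each $-c\gamma_0\le\tau<0$. All these points have negative labels. Their mass is at least $c\,\ell_n^{-k}\gamma^\alpha$. $\square$

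For the upper bounds in Case V, put $A_0=\{|f^*|\le h^{3/2}\}$.

**Lemma 3.8.** *In Case V, with probability at least $1-1/n$, every feasible $f$ with $B=\|f\|_{\mathcal V}\le n^3$ satisfies*
$$\mathcal E(f)\lesssim B^{\frac{2d}{d+3}}\frac{\log n}n,\qquad \mu(\{yf\le0\}\cap A_0)\lesssim\Big(B^{\frac{2k}{k+3}}+h^3B^2\Big)\frac{\log n}n .$$

*Proof.* Feasibility forces $B\gtrsim1$, so it suffices to treat $O(\log n)$ dyadic values of $B$. By (F2) and rounding of the weights, the ball of radius $B$ has a uniform $1/3$-net of log-size $O(B^{2d/(d+3)}\log n)$.

The set $A_0$ is covered by finitely many slabs, each of the form $|t|\le Ch^{3/2}$ in orthonormal coordinates $(z,t)$. On one slab, write
$$f(z,t)=f(z,0)+[f(z,t)-f(z,0)].$$
By (F2) in dimension $k$, the first terms have a $1/6$-net of log-size $O(B^{2k/(k+3)}\log n)$.

For the bracket, sample $N$ neurons from the representing measure. The $t$-derivative of a neuron is a bounded multiple of the indicator of a half-space. By the VC inequality, some sample approximates $\partial_tf$ uniformly within $CB/\sqrt N$. It therefore approximates the bracket within $Ch^{3/2}B/\sqrt N$. Take $N\asymp1+h^3B^2$ and round the weights. This gives a $1/6$-net of the brackets with log-size $O(N\log n)$.

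Now let $A$ be $\mathcal X$ or its intersection with one slab, and let $f_0$ be the net point for a feasible $f$. The set $\{x\in A:yf_0\le1/2\}$ contains all errors of $f$ in $A$ and no sample point. A fixed set of mass $m$ misses the sample with probability at most $e^{-nm}$. A union bound proves the lemma. $\square$

*Proof of Theorem 3.1.* Lemma 3.5 and Markov's inequality give $\hat\gamma\ge c\gamma$ except with probability $\varepsilon/3$. Every $f$ in the theorem then has margin at least a constant times $\gamma$, and Lemma 3.7 gives the lower bound on its risk.

Rescale $f$ to be feasible with norm $O(1/\gamma)$. Lemma 3.8 and (1) give
$$\mathcal E(f)\lesssim\gamma^{-\frac{2d}{d+3}}\frac{\log n}n=n^{-\beta}\gamma^{-\frac6{(d+2)(d+3)}}\log n .$$
The upper bound follows because $\gamma\ge n^{-(d+2)/(3d)}$.

Finally, suppose $\hat\gamma=K\gamma$ with $K\ge1$. By Lemma 3.8, the errors of $\hat f$ in $A_0$ have mass $O(K^{-1}n^{-\beta}\log n)$. The errors found in Lemma 3.7 lie in $A_0$, since $\gamma=o(h^{3/2})$. Hence $K\lesssim(\log n)^{1+k/2}$. $\square$

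### 3.3 Proof of Theorem 3.2

The main lemma again covers two students. For a kernel student, put $\kappa=1$ and $\zeta=\xi$. For $\hat f_\kappa$, identify a network with its coefficient in $L_{1+\kappa}(\pi)$, use that norm, and put $\zeta=2$.

In either space, $J=\|\cdot\|^2/2$ is differentiable and $\kappa$-strongly convex (Ball, Carlen and Lieb, 1994), and $\|f\|_\infty\lesssim\|f\|$. Moreover, on every ball of radius $u$,
$$f\text{ is uniformly within }C_1u^{\zeta/2}\|f\|\text{ of an element of }\mathcal P. \tag{9}$$
This is (F3) for the kernel student and the Lipschitz bound for $\hat f_\kappa$. The constants do not depend on $\kappa$.

Let $f$ be the feasible minimizer of $J$, and let $B=\|f\|$. There are multipliers $\lambda_i\ge0$, vanishing unless $y_if(x_i)=1$, such that $\langle J'(f),g\rangle=\sum_i\lambda_iy_ig(x_i)$ for all $g$. Consequently
$$\sum_i\lambda_i=B^2,\qquad\sum_i\lambda_iy_ig(x_i)\le B\|g\| . \tag{10}$$

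Let $f_{-i}$ be the minimizer without the $i$-th point. The leave-one-out errors in a set $A$ are
$$I_A=\{i:x_i\in A,\ y_if_{-i}(x_i)\le0\}.$$
By exchangeability, the expected mass of the errors in $A$ after training on $n$ points equals $\mathbb E|I_A|/(n+1)$, where $I_A$ is computed from $n+1$ points. Our estimates are unaffected by the extra point.

**Lemma 3.9.** *For every sample of distinct points, every $A\subset\mathcal X$ and every $\rho>0$,*
$$|I_A|\lesssim\sum_{j\ge0:\ 2^j\rho\le C}\mathcal N(A,2^j\rho)+\frac{\rho^\zeta}\kappa\sum_{x_i\in A}\lambda_i .$$

Bounds on leave-one-out errors through multipliers are classical (Vapnik and Chapelle, 2000). The additional step here is that many errors with comparable small multipliers cannot share a ball. It uses the trace bound for the rank of a matrix (see Alon, 2009).

*Proof.* Let $i\in I_A$ and $\Delta=f-f_{-i}$. Since $f$ is feasible for the reduced problem, $\langle J'(f_{-i}),\Delta\rangle\ge0$. Strong convexity gives
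$$\kappa\|\Delta\|^2\le\langle J'(f),\Delta\rangle=\sum_j\lambda_jy_j\Delta(x_j).$$
We have $y_i\Delta(x_i)\ge1$. If $j\ne i$ and $\lambda_j>0$, then $y_j\Delta(x_j)=1-y_jf_{-i}(x_j)\le0$. Therefore $D_i=\Delta/\Delta(x_i)$ satisfies
$$D_i(x_i)=1,\qquad\|D_i\|^2\le\lambda_i/\kappa,\qquad\sum_{j\ne i}\lambda_j|D_i(x_j)|\le\lambda_i . \tag{11}$$
In particular, $\lambda_i/\kappa\gtrsim1$.

Let $N_0=\dim\mathcal P$ and $\eta=1/(4\sqrt{N_0})$. Define $u_i$ by $C_1u_i^{\zeta/2}(\lambda_i/\kappa)^{1/2}=\eta$, so that $u_i\le C$. An index with $u_i<\rho$ has $\lambda_i\gtrsim\kappa\rho^{-\zeta}$. The second term of the lemma counts these indices.

Now fix $u=2^j\rho$. Consider $N$ indices of $I_A$ with $u\le u_i<2u$ whose points lie in one ball of radius $u$. Their multipliers differ by a factor of at most $2^\zeta$. By (11), the $N\times N$ matrix $(D_i(x_l))$ has unit diagonal, and its off-diagonal absolute row sums are at most $2^\zeta$. By (9), it is entrywise within $\eta$ of a matrix $G$ of rank at most $N_0$. Hence
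$$\tfrac34N\le\operatorname{tr}G\le\sqrt{N_0}\,\|G\|_F\le\sqrt{N_0(1+4^\zeta)N}+\tfrac14N .$$
Thus $N\le4N_0(1+4^\zeta)$. Summing over balls and scales gives the first term. $\square$

*Proof of Theorem 3.2.* Average a measure $\nu$ on $\mathbb S^d$ over caps of radius $n^{-3}$. The network changes uniformly by at most $Cn^{-3}\|\nu\|_{TV}$. The resulting density $a$ satisfies $\|a\|_1\le\|\nu\|_{TV}$ and $\|a\|_\infty\le Cn^{3d}\|\nu\|_{TV}$. Therefore
$$\|a\|_{1+\kappa}\le(Cn^{3d})^\kappa\|\nu\|_{TV}\le(1+C\kappa\log n)\|\nu\|_{TV}.$$

Let $\hat B$ be the least feasible variation norm. By Lemma 3.5, $\hat B\le n^2$ except with probability $O(n^{-2})$. We work on this event, since its complement contributes negligibly to the expected risk. Smoothing $\hat f$ and multiplying by $1+C/n$ gives a feasible network. So the $L_{1+\kappa}$ norm $B$ of $\hat f_\kappa$ obeys
$$\|\hat f_\kappa\|_{\mathcal V}\le B\le(1+C\kappa\log n)\hat B .$$
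This proves the claim on the margin. The lower bound on the risk now follows from Theorem 3.1.

For the upper bound, apply (10) to the smoothed teacher:
$$\sum_i\lambda_i|f^*(x_i)|\lesssim B+n^{-3}B^2\lesssim\hat B . \tag{12}$$
Split the complement of $A_0$ into $A_1=\{h^{3/2}<|f^*|\le h\}$ and $A_2=\{|f^*|>h\}$. Use Lemma 3.9 with $\rho=h$ on $A_1$ and $\rho=h^{k/d}$ on $A_2$. By (2) and (12),
$$|I_{A_1}|+|I_{A_2}|\lesssim h^{-k}+\kappa^{-1}\big(h^{1/2}+h^{1-2/d}\big)\hat B .$$
We have $\mathbb E\hat B\lesssim h^{-(k+3)/2}$ and $\kappa\ge h^{(k-2)/2}$, so the expectation is $O(h^{-k})$. The errors outside $A_0$ thus have expected mass $O(h^{-k}/n)=O(n^{-\beta})$.

Inside $A_0$, Lemmas 3.5 and 3.8 and Jensen's inequality bound the expected mass by
$$C\big(\gamma^{-2k/(k+3)}+h^3\gamma^{-2}\big)\frac{\log n}n\lesssim n^{-\beta}\log n .\qquad\square$$

## 4 Training in the Kernel Regime

When the features are frozen, gradient descent on the logistic loss converges in direction to the maximum-margin kernel student (Soudry et al., 2018). For this student the bounds match without logarithms.

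**Theorem 4.1.** *Let $d\ge3$ and $0<\xi<d-1$. Under (A1) and (A2′), the maximum-margin kernel student of order $\xi$ satisfies*
$$\mathbb E\,\mathcal E(\hat f)\asymp n^{-\beta}.$$
*In particular, for $\alpha=1$ the exponent is $(d-1+\xi)/(3d-3+\xi)$.*

The boundary of a ReLU teacher is usually not smooth. Say that it has a *corner* if, in some ball inside $\mathcal X$, one class coincides up to a null set with the intersection of two half-spaces whose boundaries are distinct and pass through the center.

**Theorem 4.2.** *Let $d\ge6$ and $0<\xi<d-1$. Assume (A1) with $\alpha=1$ and (A2), at any depth. If the boundary has a corner, the maximum-margin kernel student of order $\xi$ satisfies*
$$\mathbb E\,\mathcal E(\hat f)\asymp n^{-2/d}.$$

**Remark 4.3 (Feature Learning).** For a half-space, random features have the same exponent as the network of Theorem 3.2, although the teacher uses only one direction. The benefit of training the hidden layer appears at corners. One corner imposes the curse of dimensionality on the kernel student, whereas for one-hidden-layer teachers it does not affect Theorems 3.1 and 3.2.

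### 4.1 Proof of Theorem 4.1

The lower bound follows from Lemmas 3.5 and 3.7 in Case K.

For the upper bound, (10) gives $\sum_i\lambda_i=\hat B^2$ and $\sum_i\lambda_i|f^*(x_i)|\lesssim\hat B$. Apply Lemma 3.9 with $\rho=h$ on $\{|f^*|\le h\}$, and with $\rho=h^{k/d}$ on its complement. This yields
$$|I_{\mathcal X}|\lesssim h^{-k}+h^\xi\hat B^2+h^{\xi k/d-1}\hat B .$$
By Lemma 3.5, the second term has expectation $O(h^{-k})$. So does the third, because
$$\frac{\xi k}d-1-\frac{k+\xi}2+k=\xi\Big(\frac12-\frac1d\Big)+\frac k2-1\ge0 .$$
Dividing by $n+1$ and using (1) completes the proof. $\square$

### 4.2 Proof of Theorem 4.2

For the next lemma, let $y$ be the labeling of a corner centered at the origin. Let $\mathcal G_K$ be the set of functions on the unit ball within $H^s$ distance $K$ of $\mathcal P$.

**Lemma 4.4.** *For each $K$ there is $\eta=\eta(K)\in(0,1/2)$ such that every $g\in\mathcal G_K$ has these properties.*

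*(a) If $\|g\|_\infty\ge1/\eta$, then $|\{yg<0\}|\ge\eta$ and $|\{yg\ge1\}|\ge\eta$.*

*(b) If $|g(x)|\ge1$ for some $x\in B(0,\eta)$, then $|\{yg<0\}|\ge\eta$.*

*Proof.* No nonzero polynomial $P$ satisfies $yP\ge0$ almost everywhere. Indeed, consider its order of vanishing on one of the two hyperplanes. The label changes across one half of that hyperplane, so the order would be odd. The label does not change across the other half, so the order would be even. Applying this also to $-P$, we see that $yP$ takes each sign on a set of positive measure.

Suppose the lemma fails for $g_l$ with $\eta_l\to0$. If $\|g_l\|_\infty$ is unbounded, a subsequence of $g_l/\|g_l\|_\infty$ converges uniformly to a nonzero polynomial. Then both sets in (a) have measure bounded below, a contradiction.

Otherwise it is (b) that fails for large $l$. By compact embedding, a subsequence converges uniformly to a continuous $g$ with $|g(0)|\ge1$. Its terms eventually have constant sign on a fixed ball around the origin. Both labels occupy a positive fraction of that ball, again a contradiction. $\square$

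*Proof of Theorem 4.2.* Put $r=n^{-1/d}$.

*Step 1: the norm.* Since $d\ge6$, we can choose $2<a<3$ and $b$ with
$$a(1+\xi/d)<b<s-1 .$$
Let $\Sigma$ be the union of the pairwise intersections of the hyperplanes in $\mathcal H$. Let $t(x)$ be the distance to the nearest hyperplane. For dyadic $1\le L\lesssim1/r$, define
$$T_L=\{x\in\mathcal X:rL\le\operatorname{dist}(x,\Sigma)<2rL\}.$$

Take a maximal $crL$-separated set $\{z_j\}$ in $T_L$. For small $c$, each ball $B(z_j,2crL)$ meets at most one hyperplane. On its intersection with $\mathcal X$, the label is thus the sign of an affine function $p_j$. We take $p_j$ to be either $\pm1$ or the signed distance to that hyperplane divided by $rL$. Set
$$u=\sum_Lu_L,\qquad u_L=L^b\sum_jp_j\,\psi\Big(\frac{\cdot-z_j}{2crL}\Big).$$
The support of $u_L$ has measure $O((rL)^2)$, and its derivatives of order $l$ are $O(L^b(rL)^{-l})$. Hence $\|u_L\|\lesssim L^b(rL)^{1-s}$. Since $b<s-1$, we get $\|u\|\lesssim r^{1-s}$.

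Define the exceptional set
$$\mathcal C=\{\operatorname{dist}(\cdot,\Sigma)<r\}\cup\bigcup_L\{x\in T_L:t(x)\le rL^{1-a}\}.$$
Its mass is $O(r^2\sum_LL^{2-a})=O(r^2)$. We have $yu\ge0$ almost everywhere, and
$$yu\ge L^{b-a}\ge1\quad\text{on }T_L\setminus\mathcal C. \tag{13}$$

At each sample point in $\mathcal C$, add to $u$ a bump of height $y_i$. Its radius $r_i$ is the minimum of $r$ and half the distance to the nearest other sample point. The result is feasible. As in Lemma 3.5, $\mathbb E[r_i^{-\xi}\mid x_i]\lesssim r^{-\xi}$, so (4) gives
$$\mathbb E\hat B^2\lesssim r^{2-2s}+nr^{2-\xi}\asymp r^{2-d-\xi}. \tag{14}$$

*Step 2: the upper bound.* By (10) and (13), the multipliers in $T_L\setminus\mathcal C$ sum to at most $L^{a-b}\hat B\|u\|$. Apply Lemma 3.9 with $\rho=rL^{a/d}\le rL$. The covering numbers sum to $O((rL)^2\rho^{-d})$, so
$$\mathbb E|I_{T_L\setminus\mathcal C}|\lesssim r^{2-d}\big(L^{2-a}+L^{a(1+\xi/d)-b}\big).$$
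Both powers of $L$ are negative. Sum over $L$, divide by $n+1$, and add $\mu(\mathcal C)$. This gives $\mathbb E\,\mathcal E(\hat f)\lesssim r^2$.

*Step 3: the lower bound.* Center $N\asymp r^{2-d}$ disjoint balls $Q$ of radius $r$ on the edge of the corner. Let $f$ be the student trained on the first $n-1$ points. By (F3) and (14),
$$\mathbb E\sum_Q\operatorname{dist}_{H^s}(f_Q,\mathcal P)^2\lesssim N .$$
Each ball misses these $n-1$ points with probability bounded below. For a large constant $K$, the expected number of balls that miss them and have $f_Q\in\mathcal G_K$ is therefore at least $cN$. Fix such a ball.

Suppose first that $\|f_Q\|_\infty\ge1/\eta(K)$. By Lemma 4.4(a), $x_n$ falls in $Q\cap\{yf\ge1\}$ with probability at least $c/n$. In that case $\hat f=f$, and it misclassifies mass at least $cr^d$ in $Q$.

Suppose instead that $\|f_Q\|_\infty<1/\eta(K)$, and that $x_n$ is within $r/2$ of the center. The bump $\psi_n=\psi(2(\cdot-x_n)/r)$ vanishes at the other sample points, so it is orthogonal to $f$. The function $f+(1+1/\eta(K))y_n\psi_n$ is feasible. Since $\langle f,\hat f-f\rangle\ge0$,
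$$\|\hat f-f\|^2\le\|\hat f\|^2-\|f\|^2\le(1+1/\eta(K))^2\|\psi_n\|^2\lesssim r^{-\xi}.$$
By (F3), $\hat f_Q\in\mathcal G_{K'}$ for a constant $K'$ that does not depend on the position of $x_n$. With probability at least $c/n$, the point $x_n$ is within $\eta(K')r$ of the center. Since $|\hat f(x_n)|\ge1$, Lemma 4.4(b) then gives errors of mass at least $cr^d$ in $Q$.

In both cases $x_n$ is the only sample point in $Q$. The corresponding events for the $n$ indices are disjoint and equally likely. So the expected number of balls containing errors of mass $cr^d$ is at least $cN$. Hence $\mathbb E\,\mathcal E(\hat f)\gtrsim Nr^d\asymp r^2$. $\square$

## 5 Discussion and Future Directions

Margin maximization gives a wide network a learning exponent that stays bounded away from zero as the dimension grows. It does not reproduce the efficiency of a small student, even for the simplest teacher. Our results concern fixed $d$ and large $n$, and we have not tracked how the constants depend on $d$. They describe networks that reach a large margin, and do not assert that a given algorithm reaches one. Natural next steps are to

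- decide whether the exact variation-norm maximizer has the exponent $\beta$, which by Proposition 3.3 requires more than the order of its margin;
- find the learning curve when several hidden layers are trained;
- determine how much of the rate $1/n$ is recovered by early stopping or by a tuned weight decay.

## Appendix: Proof of Proposition 3.3

We insert small misclassified regions far from the true boundary. Put $r=n^{-1/d}$ and $\rho=\gamma^{2/(d+3)}$, so that $r=o(\rho)$. Define
$$V(x)=(\rho/r)^2\sum_{j=1}^d\sin^2(\pi x^{(j)}/\rho)-1,$$
where $x^{(j)}$ are the coordinates of $x$. Then $V\ge-1$ everywhere, $V<0$ within distance $r/4$ of the lattice $\rho\mathbb Z^d$, and $V\ge1$ beyond distance $r$.

For each lattice point $z$ within distance $r$ of the sample, add $2\psi(2(\cdot-z)/\rho)$ to $V$. The resulting function $V'$ is at least 1 at every sample point.

Let $\chi$ be a smooth cutoff with values in $[0,1]$, equal to 1 on a ball, and supported inside a cell on which $f^*$ is affine and positive. With $F$ as in (5), set
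$$f=F+\chi\,(V'-f^*/\gamma).$$
On the support of $\chi$, this equals $(1-\chi)f^*/\gamma+\chi V'$. Hence $f$ is feasible.

The variation norm of a function is at most $C\int(1+|\omega|^2)|\mathcal Ff(\omega)|\,d\omega$, where $\mathcal F$ is the Fourier transform (Klusowski and Barron, 2018). This gives $\|\chi V\|_{\mathcal V}\lesssim r^{-2}\le1/\gamma$. By (4) and (F1), $\|\chi(V'-V)\|_{\mathcal V}\lesssim\rho^{-(d+3)/2}=1/\gamma$. The function $\chi f^*$ is smooth and fixed. By the proof of Lemma 3.5, we conclude that $\operatorname{mar}(f)\ge c\gamma$ except with probability $\varepsilon/2$.

There are of order $\rho^{-d}$ lattice balls of radius $r$ inside $\{\chi=1\}$. Each misses the sample with probability bounded below, and these events are negatively correlated. By Chebyshev's inequality, a fixed fraction of the balls miss the sample with probability tending to one. Each such ball contains errors of mass at least $c/n$. Therefore
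$$\mathcal E(f)\gtrsim\rho^{-d}/n=n^{-\beta+2/(d(d+3))}.\qquad\square$$
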